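# Support Triangle Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Support Triangle Machine (STM) of Li and Hao builds multi-neuron approximations by replacing an activation with two sides of a triangle and lifting them over the input polytope. How to choose the triangle, and how much precision the best choice retains, were left open.

This work gives tight worst-case answers for the volume obtained by lifting one coordinate over an $n$-dimensional polytope. For every continuous convex activation, we show that the relative excess over the convex hull equals, up to universal constants, a one-dimensional interpolation error. Suppose the second derivative lies between two positive constants, as for $x^2$ and $e^x$ on a fixed interval. Then the largest-area triangle loses a factor $\Theta(n)$. Exactly lifting a triangle placed at the centroid loses $\Theta(\sqrt n)$, and *intersecting the exact lifts of all support triangles still loses $\Theta(\sqrt n)$*. With a fixed number $k$ of supporting sides the factor is $\Theta(n^{1/k})$, and a constant factor takes $\Theta(\log n)$ sides.

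The $\Omega(\sqrt n)$ bound holds for every convex activation that does not consist of at most two linear pieces. It compounds to $(c\sqrt n)^n$ when all coordinates are lifted. For *Sigmoid* and *Tanh*, with inputs in a fixed interval and freely chosen triangles, the one-coordinate factor is again $\Theta(\sqrt n)$.

**Key Words and Phrases:** Convex Approximation Lifting, Support Triangle, Volume, Lower Bounds

## 1 Introduction

Verifiers for deep neural networks (DNNs) enclose the graph of each activation in a convex set. Treating a group of neurons jointly gives a tighter set than treating them separately, but the convex hull of a group is expensive to compute.

STM [10] offers a cheaper route, one output coordinate at a time. It places a *support triangle* between the activation and a single-neuron bound. It then derives constraints over the input polytope by the hyperplane-point (H-P) pairing technique of WraLU [12].

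**Motivation.** Li and Hao measure precision by volume and select the triangle of largest area. In dimensions 2 and 3, they report volumes between 1.02 and 3.22 times that of the best sampled triangle, and they leave better selection to future work [10, Sect. 5.2.1]. This raises two questions. How much can a better triangle gain? How far from the hull does the best one remain?

**This Work.** We answer both in the worst case. The table gives the ratio of lifted volume to hull volume for one coordinate over an $n$-dimensional polytope. It assumes that the activation $F$ has second derivative between two positive constants.

| Upper approximation | Worst-case ratio |
|---|---|
| Chord alone (Cartesian product) | $\Theta(n)$ |
| Best triangle, H-P pairing | $\Theta(n)$ |
| Largest-area triangle, exact lifting | $\Theta(n)$ |
| Centroid triangle, exact lifting | $\Theta(\sqrt n)$ |
| All triangles together, exact lifting | $\Theta(\sqrt n)$ |
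| Best polygon with $k$ supporting sides ($k$ fixed), exact lifting | $\Theta(n^{1/k})$ |

Thus STM can be improved by a factor of order $\sqrt n$, and no further while it uses triangles.

Two facts drive the results. *(i) The hull is, on average, at least as thick as the gap between $F$ and its tangent at the centroid, in every dimension.* *(ii) A relative interpolation error at even one point costs a proportional volume on a suitable polytope.* Together they reduce an optimization over all polytopes to a calculation in one variable.

**Main Contributions.**

- We characterize the worst-case loss up to universal constants, for every continuous convex activation and every family of support polygons (Theorem 3.2).
- We derive the rates above, a centroid rule that attains the triangle barrier, and the worst case over all convex activations (Theorems 4.1–4.4).
- We extend the $\Theta(\sqrt n)$ rate to *Sigmoid* and *Tanh* with bounded inputs (Theorem 4.5).
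- We show that the lower bounds multiply over coordinates (Theorem 5.1).

The bounds describe growth with $n$. Their constants are too coarse to rank methods on groups of two or three neurons, and we make no claim about verification rates on trained networks.

**Paper Outline.** Sect. 2 defines the lifting loss and Sect. 3 characterizes it. Sect. 4 computes the rates. Sect. 5 treats all coordinates. Sect. 6 discusses earlier work and Sect. 7 concludes.

**Notations.**

- Outside Sect. 4.3, $F$ is continuous, convex and not affine on $I=[l,u]$, and $S$ is its chord.
- An *input* is a full-dimensional polytope $X\subset\mathbb R^n$, $n\ge2$, whose first coordinate $t=x_1$ has range $I$. We write $\mathbb E$ for the average over $X$ and put $m=\mathbb E t$.
- Functions on $I$ are also read as functions on $X$. The length or area of a set $A$ is $|A|$.

## 2 Lifting Loss

This section defines the quantity we study and evaluates it for STM in its present form.

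### 2.1 Exact Lifting

For a continuous function $g$ on $I$, its concave envelope over $X$ is
$$g^X(x)=\sup\Big\{\sum_j\lambda_j g(x^j_1)\ :\ x=\sum_j\lambda_jx^j \text{ is a convex combination in } X\Big\}.$$
This is the least concave majorant of $g$ on $X$. The map $g\mapsto g^X$ is monotone, subadditive and positively homogeneous, and it commutes with adding affine functions. For convex $g$, the envelope is piecewise linear. The convex hull of the graph of $F$ is $\{(x,y):x\in X,\ F\le y\le F^X\}$.

A *support polygon* is a piecewise linear interpolant $T$ of $F$ whose nodes include $l$ and $u$. Let $\mathcal T_k$ consist of those with at most $k$ pieces. The non-degenerate members of $\mathcal T_2$ are the Type I stable support triangles of the chord in [10].

Every continuous $k$-piece majorant of $F$ on $I$ lies above the interpolant with the same nodes. Lower bounds for the exact lifting of $\mathcal T_2$ therefore cover all support triangles that span $I$, including unstable ones and those of box approximations.

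The *exact lifting* of $T$ is the constraint $y\le T^X(x)$. It implies every linear upper bound that is valid for $T$ on $X$, in particular those found by H-P pairing. It has a linear description with auxiliary variables that uses one copy of the constraints of $X$ per piece [2].

### 2.2 Problem Formulation

Put $V_X(g)=\mathbb E(g^X-F)$. The set $\{F\le y\le g^X\}$ has volume $V_X(g)\operatorname{vol}X$, and $V_X(F)>0$.

**Definition 2.1 (Lifting Loss).** For a nonempty family $\mathcal T$ of support polygons, let
$$\Lambda_n^{\rm one}(\mathcal T)=\sup_X\inf_{T\in\mathcal T}\frac{\mathbb E(T^X-F^X)}{V_X(F)},\qquad 
\Lambda_n^{\rm all}(\mathcal T)=\sup_X\frac{\mathbb E(\inf_{T\in\mathcal T}T^X-F^X)}{V_X(F)},$$
where $X$ ranges over inputs in $\mathbb R^n$.

The first quantity selects the best polygon for each input. The second imposes all of them at once, so $\Lambda_n^{\rm all}\le\Lambda_n^{\rm one}$. A loss $\Lambda$ corresponds to a volume ratio $1+\Lambda$.

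### 2.3 Discussion

Definition 2.1 grants two abilities that STM lacks: the triangle may depend on $X$, and it is lifted exactly. Without either one, the loss is linear.

**Theorem 2.2.** *(i) Fix $T\in\mathcal T_2$ with $T\ne F$. On some simplex, $T$ has loss $\Omega(n)$, while H-P pairing of another triangle gives $y\le F^X$.*

*(ii) On some simplex, H-P pairing has loss $\Omega(n)$ for every $T\in\mathcal T_2$.*

*Proof.* Fix $c\in(l,u)$, and let $\Phi$ be $F$ minus a supporting line at $c$. Take a simplex with $j$ vertices at $t=l$, $j$ at $t=u$, and the rest at $t=c$. The envelope of a convex function is its affine interpolant, whose mean is the average of the vertex values. Since $V_X(F)\le\mathbb E\Phi^X$,
$$\frac{\mathbb E(T^X-F^X)}{V_X(F)}\ge\frac{(n+1-2j)\,(T-F)(c)}{j\,(\Phi(l)+\Phi(u))}.\tag{1}$$

For (i), take $j=1$ and $c$ with $T(c)>F(c)$. The triangle with apex at $c$ agrees with $F$ at all vertices. Pairing the vertex at $t=u$ with its opposite facet yields $y\le F^X$.

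For (ii), take $j=2$ and $n\ge4$. A paired hyperplane agrees with one linear piece of $T$ along a facet of $X$. Every facet has vertices at both $t=l$ and $t=u$. Unless $T=S$, the extended piece lies strictly below $T$ at one of them, so it gives no valid upper constraint. Only $y\le S$ remains, and (1) applies to $S$. □

**Example 2.3.** For $F=t^2$ on $[-1,1]$, the largest-area triangle is $|t|$. With $c=1/2$, its lifted volume is at least $1+(n-1)/10$ times that of the optimal triangle. For *ReLU* on $[-1,1]$ and $c=0$, part (ii) gives loss at least $(n-3)/4$. □

## 3 Weights

This section introduces the one-dimensional quantity that determines the loss and proves the characterization.

### 3.1 The Characterization

**Definition 3.1 (Weight).** An *$n$-weight* is a function $W=F-\ell$, with $\ell$ affine, whose minimum $h$ on $I$ is positive and satisfies
$$2h\le W(l),\,W(u)\le(n+2)h.$$
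The *relative error* of $\mathcal T$ is
$$R_n(\mathcal T)=\sup_W\ \inf_{T\in\mathcal T}\ \max_I\frac{T-F}{W},$$
where $W$ ranges over the $n$-weights.

The dimension enters only through the permitted range of $W$. Since $T-\ell\le(n+2)h$, we always have $R_n\le n+1$.

**Theorem 3.2.** *For every continuous, convex, non-affine $F$, every $n\ge2$ and every nonempty family $\mathcal T$ of support polygons,*
$$\tfrac1{150}R_n(\mathcal T)\le\Lambda_n^{\rm all}(\mathcal T)\le\Lambda_n^{\rm one}(\mathcal T)\le8R_n(\mathcal T).$$

In particular, the chord has loss $O(n)$, so Theorem 2.2 is tight. The following lemma supplies weights.

**Lemma 3.3.** *Let $\tau$ be a supporting line of $F$, let $\Phi=F-\tau$, and let $\eta\ge\max\Phi/n$. Then some $n$-weight satisfies $W\le\Phi+2\eta$.*

*Proof.* For $\theta\in[0,1]$, put $\sigma=(1-\theta)\tau+\theta S$ and $h=\max(\sigma-F)$. The number $h$ depends continuously on $\theta$, vanishes at $0$ and is positive at $1$. Choose $\theta$ with $h=\eta$ if possible, and $\theta=1$ otherwise. In both cases $0<h\le\eta$.

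The function $W=F-\sigma+2h$ has minimum $h$. At the endpoints, $F-\sigma=(1-\theta)\Phi\in[0,nh]$. Finally, $\sigma\ge\tau$ gives $W\le\Phi+2\eta$. □

### 3.2 Thickness of the Hull

For a uniform measure on an interval, the next lemma is Bullen's inequality [4]. We need it for arbitrary inputs, with no dependence on $n$.

**Lemma 3.4 (Thickness).** *Let $\Phi$ be $F$ minus a supporting line at $m$, and let $V=V_X(F)$. Then*
$$\mathbb E\Phi\le V,\qquad\mathbb E\Phi^X\le2V,\qquad\max\Phi\le2(n+1)V.$$

*Proof.* Since $V=\mathbb E\Phi^X-\mathbb E\Phi$, the first two claims both say that $g=\Phi^X-2\Phi$ has nonnegative mean. The third follows from the second, because the body under $\Phi^X$ contains a cone with base $X$ and height $\max\Phi$.

*Step 1: reduction to a segment.* We use localization [11] in the extreme-point form of [6]. It relies on three standard facts about log-concave probability measures [3]. They are closed under weak limits, they are closed under conditioning on convex sets, and each has a log-concave density on the affine hull of its support.

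Consider the log-concave probability measures on $X$ under which $t$ has mean $m$. This family is weakly compact and contains the uniform measure. Among the minimizers of $\int g\,d\mu$, choose one whose barycenter has the largest Euclidean norm.

Suppose its support has dimension at least two. Within the affine hull, rotate a half-space $H$ through half a turn, keeping a fixed relative interior point of the support on its boundary. The integral $\int_H(t-m)\,d\mu$ varies continuously to its negative, so it vanishes at some position.

Conditioning on $H$ and on its complement now gives two members of the family. Both are minimizers, and their barycenters differ. One of these barycenters has larger norm than that of $\mu$, a contradiction. Thus $\mu$ is supported on a segment or a point.

If $t$ is constant on the support, then $\Phi=0$ there and $g\ge0$. Otherwise $t$ has a log-concave density on an interval $[m-\alpha,m+\beta]$. Put
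$$\delta=\int(m-t)_+\,d\mu=\int(t-m)_+\,d\mu,\qquad N=\frac{\Phi(m-\alpha)}\alpha+\frac{\Phi(m+\beta)}\beta.$$
Convexity and $\Phi(m)=0$ give $\int\Phi\,d\mu\le\delta N$. Along the segment, $\Phi^X$ lies above the secant of $\Phi$, so $\int\Phi^Xd\mu\ge\alpha\beta N/(\alpha+\beta)$. It remains to show that
$$\delta\le\frac{\alpha\beta}{2(\alpha+\beta)}.\tag{2}$$

*Step 2: reduction to an exponential density.* Let $f$ be the density of $t$. Let $f_0\propto e^{-\lambda t}$ be the density on the same interval with the same mean. By log-concavity, $\{f\ge f_0\}$ is an interval.

Subtract from $(m-t)_+$ its secant over that interval. The product of the result with $f-f_0$ is nonpositive everywhere. Hence replacing $f$ by $f_0$ does not decrease $\delta$.

*Step 3: calculation.* For $\lambda=0$, (2) is an equality. Otherwise, rescale and reflect so that $f_0\propto e^{-t}$ on $[0,\alpha+\beta]$, with mean $\alpha$. Direct integration gives $0<\alpha<1$ and
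$$\beta-\ln(1+\beta)=-\alpha-\ln(1-\alpha),\qquad\delta=\frac{(e^{-\alpha}-1+\alpha)(1+\beta)}{\alpha+\beta}.$$
So (2) follows from the two inequalities
$$e^{-\alpha}-1+\alpha\le\frac{\alpha^2}{2(1+\alpha/3)},\qquad\frac{\alpha}{1+\alpha/3}\le\frac\beta{1+\beta}.$$

For the first, the function $\alpha^2/2-(1+\alpha/3)(e^{-\alpha}-1+\alpha)$ and its derivative vanish at $0$. Its second derivative is $(1-(1+\alpha)e^{-\alpha})/3\ge0$.

The second says that $\beta\ge\beta_0$, where $\beta_0=\alpha/(1-2\alpha/3)$. We have
$$\frac{d}{d\alpha}\big(\beta_0-\ln(1+\beta_0)\big)=\frac{\alpha}{1-\alpha+4\alpha^3/27}\le\frac\alpha{1-\alpha}.$$
Integrating from $0$ gives $\beta_0-\ln(1+\beta_0)\le\beta-\ln(1+\beta)$, and hence $\beta_0\le\beta$. □

The first inequality of the lemma is an equality for $F=|t|$ on $[-1,1]^n$.

### 3.3 The Upper Bound

*Proof that $\Lambda_n^{\rm one}\le8R_n$.* Fix an input. By Lemma 3.4 and $n\ge2$, Lemma 3.3 applies with $\eta=3V$. The resulting weight has $\mathbb EW^X\le\mathbb E\Phi^X+6V\le8V$.

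For any $\varepsilon>R_n$, some $T\in\mathcal T$ satisfies $T\le F+\varepsilon W$. Then $T^X\le F^X+\varepsilon W^X$, so $\mathbb E(T^X-F^X)\le8\varepsilon V$. □

### 3.4 The Lower Bound

We build an input from a weight. On a substantial part of this input, every point is a convex combination that gives enough mass to the worst point of any polygon.

*Proof that $\Lambda_n^{\rm all}\ge R_n/150$.* Fix a weight $W=F-\ell$, scale so that $h=1$, and put $\varepsilon=\inf_T\max_I(T-F)/W$. With $K=n+2$, define
$$Y=\{(t,z)\in I\times\mathbb R_{\ge0}^{n-1}:W(t)\le s\},\qquad s=K-\sum_iz_i.$$
This convex body projects onto $I$. Since $\ell+s$ is an affine majorant of $F$ on $Y$,
$$F^Y\le\ell+s.\tag{3}$$
Up to a constant factor, volume on $Y$ projects to the density $\omega(s)=((K-s)/n)^{n-2}$ on the planar region $\{W(t)\le s\le K\}$. We use this normalization below.

Let $Q=\{(t,s):W(t)\le s\le2\}$, and let $o$ be a lowest point of $Q$. Since $W\ge2$ at both ends of $I$, each point of $Q$ lies on a horizontal segment with endpoints on the graph of $W$.

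*Step 1: the hull is small.* Let $A(s)=\int_I(s-W)_+\,dt$ be the area of the epigraph of $W$ below level $s$. For $s\le2$, we have $A(s)\le|Q|$. For $s\ge2$, this part of the epigraph lies in the dilate of $Q$ about $o$ by the factor $s-1$. Also $\omega\le e$ on $[1,2]$. By (3),
$$\int_Y(F^Y-F)\le\int_1^KA(s)\,\omega(s)\,ds\le|Q|\Big(e+\int_0^n(1+v)^2(1-v/n)^{n-2}dv\Big)\le12|Q|.$$
Here the inner integral equals $\frac{3n}{n-1}+\frac{2n^2}{n^2-1}\le\frac{26}3$.

*Step 2: every polygon is loose over $Q$.* Given $T$, choose $t_0$ with $(T-F)(t_0)\ge\varepsilon W_0$, where $W_0=W(t_0)\ge1$. Put $q=(t_0,W_0)$. For each $p\in Q$,
$$p-q\in W_0\,(Q-Q).\tag{4}$$
This is clear if $q\in Q$. Otherwise $q'=o+(q-o)/(W_0-1)$ lies in $Q$, and $q-p=(q'-p)+(W_0-2)(q'-o)$.

Take the centroid of $Q$ as the origin for dilations, and let $\gamma(p)$ be the least $\gamma$ with $p\in\gamma Q$. A planar convex body with centroid at the origin satisfies $-Q\subset2Q$, so $Q-Q\subset3Q$. By (4),
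$$r=p+\frac{1-\gamma(p)}{3W_0}(p-q)\in Q.$$
Hence $p=\lambda q+(1-\lambda)r$ with $\lambda\ge(1-\gamma(p))/(4W_0)$. Splitting $r$ horizontally writes $p$ as a convex combination of points on the graph of $W$, with mass at least $\lambda$ at $q$.

Let $x=(t,z)\in Y$ lie over $p=(t,s)$. The affine map $(t',s')\mapsto\big(t',\frac{K-s'}{K-s}z\big)$ carries this combination to one in $Y$ with barycenter $x$. Under it, $F$ has mean $\ell(t)+s$, and $T-F$ has mean at least $\lambda\varepsilon W_0$. Therefore
$$T^Y(x)\ge\ell(t)+s+\frac\varepsilon4\big(1-\gamma(p)\big).\tag{5}$$
The right side does not depend on $T$. We have $\omega\ge1$ on $Q$ and $\int_Q(1-\gamma)=|Q|/3$. So (3) and (5) give
$$\int_Y\big(\inf_TT^Y-F^Y\big)\ge\varepsilon|Q|/12.$$

*Step 3: passing to polytopes.* In the definition of $Y$, replace $W$ by a convex piecewise linear $P$ with $W-\delta\le P\le W$. This gives an input $X\supset Y$. Inequality (5) remains true for $T^X$, and (3) becomes $F^X\le\ell+s+\delta$. On $X\setminus Y$ we have $s<W$, so $F^X-F\le\delta$ there.

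Both integral estimates thus change by $O(\delta)$. Letting $\delta\to0$ gives $\Lambda_n^{\rm all}\ge\varepsilon/144$. Taking the supremum over $W$ completes the proof of Theorem 3.2. □

## 4 Support Triangle Barrier

This section evaluates the relative error for curved, general convex and S-shaped activations.

### 4.1 Curved Functions

**Theorem 4.1.** *Suppose $F\in C^2(I)$ and $0<a\le F''\le\kappa a$. Put*
$$\rho_{n,k}=\sinh^2\Big(\frac{\operatorname{arsinh}\sqrt{n+1}}k\Big).$$
*For all $n\ge2$ and $k\ge1$,*
$$\frac{\rho_{n,k}}{150\kappa}\le\Lambda_n^{\rm all}(\mathcal T_k)\le\Lambda_n^{\rm one}(\mathcal T_k)\le8\kappa\rho_{n,k}.$$

*Proof.* We show that $\rho_{n,k}/\kappa\le R_n(\mathcal T_k)\le\kappa\rho_{n,k}$. First, for $\alpha<\beta$,
$$\max_{\alpha\le v\le\beta}\frac{(v-\alpha)(\beta-v)}{1+v^2}=\sinh^2\frac{\operatorname{arsinh}\beta-\operatorname{arsinh}\alpha}2.\tag{6}$$
Indeed, if $\varepsilon$ is the maximum, then $\varepsilon(1+v^2)-(v-\alpha)(\beta-v)$ has a double root. Its discriminant gives $2\varepsilon+1=\sqrt{(1+\alpha^2)(1+\beta^2)}-\alpha\beta$, which is (6).

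For the upper bound, let a weight $W$ attain its minimum $h$ at $c$. This point is interior. Put $v=(t-c)\sqrt{a/(2h)}$. Then $W\ge h(1+v^2)$, so $|v|\le\sqrt{n+1}$ on $I$. Between consecutive nodes $v=\alpha$ and $v=\beta$, we have $T-F\le\kappa h(v-\alpha)(\beta-v)$. Space the nodes equally in $\operatorname{arsinh}v$ and apply (6).

For the lower bound, take $h=\max(S-F)/(n+1)$ and $W=F-S+(n+2)h$. This is a weight with minimum $h$, attained at some $c$. Put $v=(t-c)\sqrt{\kappa a/(2h)}$. Now $W\le h(1+v^2)$, so the range of $v$ contains $\pm\sqrt{n+1}$. Between nodes, $T-F\ge(h/\kappa)(v-\alpha)(\beta-v)$. Apply (6) to the piece that is longest in $\operatorname{arsinh}v$. □

We have $\rho_{n,1}=n+1$ and $\rho_{n,2}=(\sqrt{n+2}-1)/2$, and $\rho_{n,k}=\Theta(n^{1/k})$ for fixed $k$. For fixed $\kappa$ and $0<\varepsilon\le1$, the number of pieces needed to guarantee loss $\varepsilon$ is $\Theta(\varepsilon^{-1/2}\log n)$.

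A single statistic of the input suffices to attain the rate for triangles.

**Theorem 4.2 (Centroid Rule).** *Under the assumptions of Theorem 4.1, the triangle $T$ with apex $(m,F(m))$ satisfies $V_X(T)\le(1+2\kappa\sqrt{n+1})\,V_X(F)$ on every input.*

*Proof.* Use the notation of Lemma 3.4. For $t\ge m$,
$$T-F\le\tfrac{\kappa a}2(t-m)(u-m)\le\kappa\sqrt{\Phi(t)\Phi(u)},$$
and the case $t\le m$ is symmetric. Since $\sqrt{\Phi^X}$ is concave, $T^X\le F^X+\kappa\sqrt{\Phi^X\max\Phi}$. By Jensen's inequality and Lemma 3.4, the last term has mean at most $2\kappa\sqrt{n+1}\,V$. □

For a fully linear approximation, replace $y\ge F$ by the tangent at $m$. By Lemma 3.4, this adds at most one hull volume.

### 4.2 General Convex Functions

Activations with two linear pieces, such as *ReLU* and LeakyReLU, belong to $\mathcal T_2$ and have loss zero under exact lifting. No other convex activation escapes the barrier.

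**Theorem 4.3.** *If $F\notin\mathcal T_2$, then $\Lambda_n^{\rm all}(\mathcal T_2)=\Omega(\sqrt n)$, with a constant depending on $F$.*

*Proof.* The maximal affine pieces of $F$ at $l$ and at $u$, which may be single points, leave an open interval between them. A monotone function is differentiable almost everywhere, so the right derivative of $F$ is differentiable at some $c$ in that interval. Let $\tau$ be the tangent at $c$ and $\Phi=F-\tau$. Then $\Phi(l),\Phi(u)>0$, and $\Phi(t)\le C(t-c)^2$ on $I$.

Lemma 3.3 gives a weight $W\le\Phi+2\max\Phi/n$. Any $T\in\mathcal T_2$ is affine on $[c,u]$ or on $[l,c]$, say the former. At $t=c+(u-c)/\sqrt n$, we have $T-\tau\ge\Phi(u)/\sqrt n$, while $\Phi$ and $W$ are $O(1/n)$. Thus $R_n=\Omega(\sqrt n)$, and Theorem 3.2 applies. □

In the worst case over activations, only every second piece improves the exponent.

**Theorem 4.4.** *Let $r=\lceil k/2\rceil$ and $b=(n+2)^{1/r}$. Every $F$ has $\Lambda_n^{\rm one}(\mathcal T_k)\le8(b-1)$. For each $n$ and $k$, some convex $F$ has $\Lambda_n^{\rm all}(\mathcal T_k)\ge(b-1)/1200$.*

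*Proof.* Given a weight, put nodes where $W=hb^j$ for $1\le j<r$. This makes at most $2r-1\le k$ pieces. On each, $W$ varies by a factor of at most $b$. Hence $R_n\le b-1$.

Conversely, let $t_0=1$ and $t_{j+1}=t_j+2^{-j}$. On $[-t_r,t_r]$, let $F=W$ be the even piecewise linear function with nodes $\pm t_j$ and values $b^j$ there. It is a convex $n$-weight. For $0\le j<r$, its slope jumps by at least $2^{j-1}b^j(b-1)$ at $\pm t_j$.

The $2r$ open intervals of radius $2^{-j-1}$ around these points are disjoint. Any $T\in\mathcal T_k$ has at most $2r-1$ interior nodes, so it is affine on one of them. Since $T\ge F$ at both ends of that interval, $T-F\ge b^j(b-1)/8$ at its center. Hence $R_n\ge(b-1)/8$. □

In particular, $2\lceil\log_2(n+2)\rceil$ pieces give loss at most 8 for every convex activation.

### 4.3 S-Shaped Functions

Here $F\in C^2[-B,B]$ satisfies $0<a\le F''(t)/t\le\kappa a$ for $t\ne0$. Up to sign, this covers *Sigmoid* and *Tanh*, with $\kappa$ depending on $B$. Write $g_X=-(-g)^X$ for the convex envelope. The hull has thickness $\Delta=F^X-F_X$.

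We allow any convex two-piece majorant $U$ and any concave two-piece minorant $L$ on the range of $t$. Each forms a support triangle for the bound given by its own third side. Unlike in [10], that bound is not prescribed in advance.

**Theorem 4.5.** *For every full-dimensional polytope $X\subset\mathbb R^n$ on which $|t|\le B$, there are such $U$ and $L$ with*
$$\mathbb E(U^X-L_X)\le C_\kappa\sqrt n\ \mathbb E\Delta.$$
*On some such polytope, imposing all choices of $U$ and $L$ leaves at least $c_\kappa\sqrt n$ times the hull volume.*

*Proof.* The second claim is Theorem 4.1 on $I=[B/2,B]$.

For the first, let $I=[l,u]$ be the range of $t$. Write $F=F_1-F_2$, where $F_1''$ and $F_2''$ are the positive and negative parts of $F''$. Implicit constants below depend only on $\kappa$.

*Step 1: $F_i^X-F_i\le128\kappa\Delta$.* Consider a segment in $X$ on which $t$ runs over $[p,q]$, and let $\mu=\max(|p|,|q|)$. On the end quarter farthest from zero, $F''$ has constant sign and $|F''|\ge a\mu/2$. So $\Delta\ge a\mu(q-p)^2/256$ at the midpoint of that quarter.

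Since $\Delta$ is concave and nonnegative, $\Delta\ge a\mu(t-p)(q-t)/256$ along the whole segment. The secant of $F_i$ exceeds $F_i$ by at most $\kappa a\mu(t-p)(q-t)/2$, which is at most $128\kappa\Delta$.

Now take any convex combination with barycenter $x$. The coefficient vectors that preserve the mean of $t$ form a hyperplane section of a simplex, whose vertices have at most two nonzero entries. So the combination is a mixture of one- and two-point combinations whose barycenters all have first coordinate $x_1$. The segment bound and the concavity of $\Delta$ prove the claim.

*Step 2: $R_n(\mathcal T_2)\lesssim\sqrt n$ for each non-affine $F_i$.* By symmetry, consider $F_1$, and rescale so that $u=1$ and $a=1$. If $l\ge1/2$, the proof of Theorem 4.1 applies. Assume $l<1/2$.

Let $W=h+\Phi$ be a weight with minimum at $c$. Then $c>0$, since otherwise $\Phi(l)=0$. We have $h\le\Phi(1)\lesssim1$. Also $W''\ge1/2$ on $[1/2,1]$ forces $\max W\gtrsim1$, so $h\gtrsim1/n$. Integrating $\Phi''\asymp t_+$ twice gives
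$$\Phi(t)\asymp t(t-c)^2\quad(t\ge c),\qquad\Phi(t)\asymp c(c-t)\min(c,c-t)\quad(t\le c).$$

Put the apex of $T$ at the largest $b\in(c,1]$ with $b(b-c)\le\sqrt h$. It suffices to show that $T-F_1\lesssim W/\sqrt h$.

For $t>b$, we have $T-F_1\lesssim t-c$ and $\Phi(t)\gtrsim(t-c)\sqrt h$, as required. For $t\le b$,
$$T-F_1\le\Phi(b)+\Phi(l)\frac{b-t}{b-l}\lesssim b(b-c)^2+c^2(b-t)\lesssim\sqrt h+c^2(c-t)_+.$$
The term $\sqrt h$ is at most $W/\sqrt h$. If $t\le0$, then $c^2(c-t)\lesssim\Phi(t)\lesssim W/\sqrt h$. If $0<t<c$, then $W\gtrsim h+c(c-t)^2\ge\sqrt h\,c^2(c-t)$.

*Step 3: composition.* By Step 2 and Theorem 3.2, there are two-piece interpolants $T_i$ of $F_i$ with $\mathbb E(T_i^X-F_i)\lesssim\sqrt n\,\mathbb E(F_i^X-F_i)$. If $F_i$ is affine on $I$, take $T_i=F_i$.

Let $\tau_i$ be the tangent of $F_i$ at $m$, and put $U=T_1-\tau_2$ and $L=\tau_1-T_2$. Then $L\le F\le U$, and
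$$U^X-L_X=\sum_{i=1}^2\big((T_i^X-F_i)+(F_i-\tau_i)\big).$$
Lemma 3.4 gives $\mathbb E(F_i-\tau_i)\le\mathbb E(F_i^X-F_i)$. Step 1 finishes the proof. □

## 5 Lifting All Coordinates

This section returns to convex $F$ and shows that the loss can be incurred at every coordinate of one instance.

Let every coordinate of $X$ have range $I$. Define $\mathcal M_0=X$ and
$$\mathcal M_d=\Big\{(z,y_d):z\in\mathcal M_{d-1},\ F(x_d)\le y_d\le\inf_{T\in\mathcal T}T^{\mathcal M_{d-1}}(z)\Big\},$$
where $T$ is applied to $x_d$. This machine keeps the exact lower boundary and lifts every polygon in $\mathcal T$ exactly. Envelopes grow with their domain. So for $\mathcal T=\mathcal T_2$, any run of STM whose upper triangles span $I$ outputs a superset of $\mathcal M_n$.

**Theorem 5.1.** *For every $F$, $\mathcal T$ and $n\ge2$, there is a polytope $X\subset I^n$, with every coordinate of range $I$, such that for every order of the coordinates*
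$$\operatorname{vol}\mathcal M_n\ge\big(R_n(\mathcal T)/6000\big)^n\operatorname{vol}\operatorname{Conv}\{(x,F(x)):x\in X\}.$$

*Proof.* Choose a weight $W=F-\ell$, scaled to $h=1$, with $\varepsilon=\inf_T\max_I(T-F)/W\ge0.9R_n$. Take a convex piecewise linear $P$ with $W-1\le P\le W$, and let
$$X=\Big\{x\in I^n:\sum_iP(x_i)\le8n\Big\}.$$
Each coordinate has range $I$, since the others may sit at the minimum of $W$. By symmetry, the order is irrelevant.

Let $J=\{W\le2\}$ and $w=|J|$, and let $J'$ be the middle third of $J$. Convexity gives $|\{W\le s\}|\le\max(1,s-1)\,w$.

*The hull is small.* On the hull, the numbers $s_i=y_i-\ell(x_i)$ satisfy $s_i\ge W(x_i)$ and $\sum_is_i\le9n$. Its volume is therefore at most
$$e^n\Big(\int_1^\infty sw\,e^{-s/9}ds\Big)^n\le(81ew)^n.\tag{7}$$

*The lifted set is large.* Put
$$\theta_d(x)=\Big(1-\frac{3d+\sum_{j>d}W(x_j)}{6n}\Big)_+.$$
We claim that $(x,y_1,\dots,y_d)\in\mathcal M_d$ whenever $x\in X$ and
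$$x_i\in J',\qquad0\le y_i-F(x_i)\le\tfrac\varepsilon4\theta_d(x)\qquad\text{for all }i\le d.$$
We use induction on $d$, the case $d=0$ being trivial. If $\theta_d(x)=0$, the point is on the graph and belongs to $\mathcal M_d$. So assume $\theta_d(x)>0$.

Fix $T\in\mathcal T$ and $t_0$ with $(T-F)(t_0)\ge\varepsilon W_0$, where $W_0=W(t_0)$. Since $|x_d-t_0|\le W_0w$, the point $t_1=x_d+(x_d-t_0)/(3W_0)$ lies in $J$. With $\lambda=1/(3W_0+1)$, we have $x_d=\lambda t_0+(1-\lambda)t_1$ and
$$\lambda W(t_0)+(1-\lambda)W(t_1)\le3,\qquad\lambda T(t_0)+(1-\lambda)T(t_1)\ge F(x_d)+\varepsilon/4.\tag{8}$$

For $\nu\in\{0,1\}$, let $x^\nu$ be $x$ with $x_d$ replaced by $t_\nu$. Both points lie in $X$, because
$$\sum_iW(x_i^\nu)\le2(d-1)+(n+2)+\sum_{j>d}W(x_j)\le8n.$$
By (8), $\bar\theta=\lambda\theta_{d-1}(x^0)+(1-\lambda)\theta_{d-1}(x^1)$ is at least $\theta_d(x)$. For $i<d$, set
$$y_i^\nu=F(x_i)+\big(y_i-F(x_i)\big)\,\theta_{d-1}(x^\nu)/\bar\theta.$$
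By induction, both points $(x^\nu,y^\nu)$ lie in $\mathcal M_{d-1}$. Their combination with masses $\lambda$ and $1-\lambda$ is $z=(x,y_1,\dots,y_{d-1})$. Hence $z\in\mathcal M_{d-1}$, and (8) gives $T^{\mathcal M_{d-1}}(z)\ge y_d$. As $T$ was arbitrary, the claim follows.

Since $\theta_n=1/2$, we get $\operatorname{vol}\mathcal M_n\ge(w\varepsilon/24)^n$. Dividing by (7) proves the theorem. □

For every convex $F\notin\mathcal T_2$, triangles thus lose a factor $(c_F\sqrt n)^n$ for large $n$. This loss is due to the triangles and not to working one coordinate at a time. Indeed, a machine that lifts $F$ itself preserves the convex constraint $\sum_{i\le d}s_i+\sum_{i>d}W(x_i)\le9n$, so its output obeys (7). We do not prove a matching upper bound for the all-coordinate volume.

## 6 Related Works

This part compares our results with work on multi-neuron approximation, relaxation volumes and convex geometry.

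### 6.1 Multi-Neuron Approximation

The closest work is STM [10], which proves that enlarging a support triangle cannot reduce precision and compares triangles experimentally. WraLU [12] introduced the pairing technique, and WraAct [13] also simplifies activations to two linear pieces. PRIMA [16] approximates hulls by a different construction. We know of no earlier dimension-dependent bound on the volume lost through two-piece surrogates.

Exact one-neuron hulls are known for piecewise linear convex activations [1], and for convex or S-shaped activations over boxes [5]. The barrier of Salman et al. [17] concerns single-neuron relaxations. That of Mao et al. [15] concerns the error remaining when exact hulls are composed across layers. Ours arises inside one layer and is measured against its exact hull.

### 6.2 Volumes and Breakpoints

Comparing relaxations by volume goes back to Lee and Morris [8]. Lee et al. [9] optimize linearization points for a three-dimensional perspective relaxation and find equal spacing optimal for quadratics. In our setting, the nodes must depend on the input.

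Geometrically spaced nodes are a familiar tool for relative approximation, used for example by Magnanti and Stratila [14]. The upper bound in Theorem 4.4 uses that idea. What is new is that relative error, over a range of order $n$, determines the worst-case volume in both directions.

### 6.3 Convex Geometry

For general convex functions on an $n$-simplex, the analogue of Bullen's inequality carries a factor $n$ [18]. Lemma 3.4 removes this factor for functions of one coordinate, on every polytope. Its reduction to segments is the localization method of Lovász and Simonovits [11], developed further in [6, 7].

## 7 Conclusion

This work determines, up to universal constants, the worst-case volume lost by lifting one convex activation through support polygons. For curved activations, selecting the triangle from the centroid and lifting it exactly improves STM's factor from $\Theta(n)$ to $\Theta(\sqrt n)$. No choice or intersection of triangles improves that order. A constant factor requires logarithmically many supporting sides, and that many suffice.

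Two questions remain open: a characterization like Theorem 3.2 for arbitrary non-convex activations, and a simple rule that is near-optimal on every input rather than in the worst case.
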